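\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\kP}{k_{\text{P}}}
\newcommand{\kI}{k_{\text{I}}}

\begin{document}

\title{The largest safe relative constraint for residual reinforcement learning in PD regulation of uncertain multi-axis mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained residual reinforcement learning lets an agent correct a PD controller by at most a given fraction of that controller's output. The existing guarantee is local and covers fractions below one half. We determine how large the fraction may be. We consider fully actuated Lagrangian systems whose inertia is uniformly positive definite, bounded by $m$ and $2c$-Lipschitz, with scalar velocity and position gains $\kP$ and $\kI$. The fraction $\beta(r)\in[0,1)$ may depend continuously on the size $r$ of the position error. For set-point regulation without gravity and with at least two degrees of freedom, we prove that all such systems converge, from all initial states and under all corrections of relative norm at most $\beta(r)$, if and only if
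\[
\frac{1}{\sqrt{1-\beta(r)}}-\frac{1}{\sqrt{1+\beta(r)}}\le \frac{\kP}{\sqrt{\kI(m+cr)}}\qquad\text{for all } r\ge0 .
\]
For bounded gravity and references with bounded acceleration and speed at most $\omega_0<\kP/c$, we extend this threshold and prove an explicit global error bound for fractions that stay a fixed factor below it. In this setting every constant fraction below one is safe on any bounded set of initial states, given suitable gains. With at least two degrees of freedom, however, no positive constant fraction is globally safe for the whole class, even if the agent only rescales the controller's output.
\end{abstract}

\begin{IEEEkeywords}
mechatronics, motion control, residual reinforcement learning, absolute stability, Lyapunov methods.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ndustrial} motion systems are commonly run by linear controllers with fixed gains. These controllers need little modelling effort and tolerate changing loads, but they lose performance when the dynamics are nonlinear. Reinforcement learning (RL) can recover some of that performance from operating data. To do so it must try actions whose effect it does not yet know, which is hard to accept on a production machine.

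Residual RL keeps the conventional controller in the loop and learns an additive correction \cite{johannink,silver}. Staessens, Lefebvre and Crevecoeur \cite{crrl} turned this architecture into a safety mechanism, called constrained residual reinforcement learning (CRRL). The correction is confined to a tube whose width is either fixed (absolute CRRL) or a fraction $\beta_r$ of the base controller's output (relative CRRL). In their slider-crank experiments the relative tube gave the better compromise between exploration and final performance. Using a quadratic Lyapunov function of Koditschek \cite{koditschek}, they state an ultimate error bound for each tube. Their gain conditions depend on the initial state, and the relative result is meaningful only for $\beta_r<1/2$. They note that the conditions may be conservative and leave state-dependent constraints to future work.

Recent work does constrain the agent according to the state. Kim et al.\ \cite{kim} derive an action bound from an input-to-state stability (ISS) analysis of a predictive controller with a disturbance observer. Cirrincione and Fagiolini \cite{shield} filter a residual policy on top of a Slotine--Li controller through a learned Lyapunov function. These are sufficient conditions for model-based base controllers, and they do not identify the largest safe constraint.

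Much is known about the PD loop itself. High gains give practical tracking on bounded sets \cite{kawamura}. Lyapunov functions with an error-normalised cross term give global results \cite{tomei,whitcomb}, and global ISS with respect to additive torques has been established \cite{angeli,nunes}. ISS alone does not settle the relative tube, whose width grows with the state. For constant inertia that tube is the subject of the circle criterion \cite{zames}. Exact nonlinear results are more recent. Zhao \cite{zhao} characterises the stabilising PID gains for multivariable systems that are globally Lipschitz in the state, a class that excludes Coriolis forces. For manipulators, Zhao, Zhu and Guo \cite{zzg} show that scalar-gain PID control regulates globally with one degree of freedom, but can fail for all gains with two. To our knowledge, the relative input perturbation that a PD-controlled Lagrangian system tolerates globally has not been determined.

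We determine it for the class of systems with bounded, Lipschitz inertia under scalar PD gains. Our contributions are the following.
\begin{itemize}
\item A global tracking bound for absolute constraints and for relative constraints that are scheduled on the error (Theorem~\ref{th:track}). It assumes bounded gravity, bounded reference speed and acceleration, and one gain condition that does not involve the initial state. On bounded sets of initial states it covers every constant $\beta_r<1$, given suitable gains.
\item A necessary and sufficient condition on the schedule, boundary case included, for gravity-free set-point regulation with $n\ge2$ degrees of freedom and corrections bounded in norm (Theorem~\ref{th:exact}).
\item Matching obstructions at large errors for $n\ge2$ (Theorem~\ref{th:large}). The schedule is asymptotically optimal for moving references. In regulation it is optimal at large errors within a factor four for the scalar multiplier used in \cite{crrl}. For $n=1$, in contrast, a constant $\beta_r<1$ is globally safe under sufficient damping (Theorem~\ref{th:one}).
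\end{itemize}

The proofs use three existing ideas. These are the normalised cross term of \cite{tomei,whitcomb}, the completion of squares behind the circle criterion, and the circular motions in a radially varying inertia of \cite{zzg}. The new step is to choose the cross term and the potential together, radius by radius, so that the Lyapunov estimate becomes tight on such circular motions.

\section{Methodology}

\subsection{Mechanical systems}

Norms are Euclidean or spectral. For a matrix function $M$ we write $M'_\xi=\sum_i\xi_i\,\partial M/\partial q_i$.

\begin{definition}
Fix $0<m_0<m$ and $c>0$. The class $\mathcal M_n$ consists of the symmetric $C^1$ functions $M:\mathbb R^n\to\mathbb R^{n\times n}$ such that, for all $q$ and $\xi$,
\begin{equation}
m_0I\preceq M(q)\preceq mI,\qquad \|M'_\xi(q)\|\le 2c\|\xi\| .
\end{equation}
\end{definition}

Any smooth, positive definite inertia that is periodic in every coordinate, such as that of a revolute arm, lies in $\mathcal M_n$ for suitable constants. The dynamics are
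\begin{equation}\label{eq:plant}
M(q)\ddot q+B(q,\dot q)\dot q+g(q)=u,\qquad
\xi^\top B(q,\dot q)\dot q=\xi^\top M'_{\dot q}\dot q-\tfrac12\dot q^\top M'_\xi\dot q\quad\text{for all }\xi,
\end{equation}
with $\|g\|\le g_0$. A reference $q_r$ is \emph{admissible} if it is $C^2$ with $\|\dot q_r\|\le\omega_0$ and $\|\ddot q_r\|\le\alpha_0$. We put
\[
e=q-q_r,\qquad r=\|e\|,\qquad s=\kP\dot e+\kI e .
\]
The base controller is $-s$. As in \cite{crrl}, the gains are named after the equivalent PI velocity loop.

\subsection{Scheduled constraints on the residual agent}

\subsubsection{Absolute and relative CRRL}
The two controllers of \cite{crrl} are $u=-s-\beta_a\pi$ and $u=-(1+\beta_r\pi)s$. The policy output $\pi$ has norm at most one, and it is a scalar in the second case.

\subsubsection{Scheduled CRRL}
Both are contained in
\begin{equation}\label{eq:tube}
u=-s+v,\qquad \|v\|\le\beta(r)\|s\|+\beta_a ,
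\end{equation}
where $\beta_a\ge0$ and the \emph{schedule} $\beta:[0,\infty)\to[0,\infty)$ is continuous. A separate multiplier for each joint is covered as well. A \emph{trajectory} is a function $q$ with locally absolutely continuous derivative that satisfies (\ref{eq:plant}) and (\ref{eq:tube}) almost everywhere for some measurable $v$. Nothing else is assumed about the agent, so the results hold for every sample path of a stochastic policy during learning. Our bounds hold as long as a trajectory exists and exclude finite escape.

We speak of \emph{regulation} when $g_0=\omega_0=\alpha_0=\beta_a=0$. The set-point is then constant, gravity is absent or compensated, and the tube is purely relative.

\subsubsection{The critical schedule}
Throughout we assume
\begin{equation}\label{eq:gains}
\kI>0,\qquad k:=\kP-\nu>0,\qquad\text{where }\nu:=c\,\omega_0 .
\end{equation}
For $r\ge0$ let $\tau(r)$ be the unique root in $(0,1)$ of
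\begin{equation}\label{eq:tau}
2\kI(m+cr)\tau+\kP^2\tau(2-\tau)+4\nu k\sqrt\tau=k^2 ,
\end{equation}
and define
\begin{equation}\label{eq:beta}
\beta_*(r)=\Big(\tau(2-\tau)-\frac{4\nu}{k}\tau^{3/2}\Big)^{1/2}.
\end{equation}
Lemma~\ref{lem:scalar} shows that $\beta_*$ is well defined, lies in $(0,1)$ and satisfies
\begin{equation}\label{eq:asym}
\beta_*(r)\sim\frac{\kP-c\omega_0}{\sqrt{c\kI r}}\qquad(r\to\infty).
\end{equation}
If $\omega_0=0$, then $1-\tau=\sqrt{1-\beta_*^2}$ and (\ref{eq:tau}) reads $\kP^2(1-\tau)^2=2\kI(m+cr)\tau$. This is equivalent to
\begin{equation}\label{eq:circle}
\frac1{\sqrt{1-\beta_*(r)}}-\frac1{\sqrt{1+\beta_*(r)}}=\frac{\kP}{\sqrt{\kI(m+cr)}},
\end{equation}
because the square of the left side is $2\tau/(1-\tau)^2$.

\subsection{Closed-loop guarantees under a PD base controller}

We treat the agent as an adversary. Fix any weight $h>0$ and let $x=(e,h\dot e)$; the choice in \cite{crrl} is $h=1$. With $\sigma_0=\kI\tau(0)/k$, define
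\[
\alpha_1=\min\Big\{\frac{m\sigma_0\kI}{4\kP},\frac{m_0}{8h^2}\Big\},\quad
\alpha_2=\max\Big\{2\kI,\frac m{h^2}\Big\},\quad
X_0=\sqrt{\frac{\alpha_2}{\alpha_1}}\,\|x(0)\|,\quad
D=m\alpha_0+3c\omega_0^2+g_0+\beta_a .
\]

\begin{theorem}[Global tracking]\label{th:track}
Let $n\ge1$ and $M\in\mathcal M_n$, let the reference be admissible, and assume (\ref{eq:gains}). If $\beta\le\vartheta\beta_*$ for some $\vartheta\in[0,1)$, then every trajectory satisfies
\begin{equation}\label{eq:bound}
\|x(t)\|\le\max\Big\{X_0\exp\Big(-\frac{\alpha_3t}{1+cX_0/m}\Big),\ \delta\Big\},
\end{equation}
where
\begin{equation}
\alpha_3=\frac{(1-\vartheta)\sigma_0}{136},\qquad
\delta=\delta_0+\frac cm\delta_0^2,\qquad
\delta_0=\frac{9D}{(1-\vartheta)\sqrt{k\sigma_0\alpha_1}} .
\end{equation}
If $\beta\le\vartheta\beta_*$ holds only on $[0,R]$, then (\ref{eq:bound}) holds whenever $\max\{X_0,\delta\}<R$.
\end{theorem}

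\begin{corollary}[Constant constraints]\label{cor:const}
Let $\beta\equiv\beta_r<1$ and $h=1$, and fix the ratio $\kI/\kP>0$. There are constants $C_1,C_2>0$ such that, for all sufficiently large $\kP$, all $M\in\mathcal M_n$ and all admissible references, every trajectory with $\|x(0)\|\le C_1\sqrt{\kP}$ satisfies $\limsup_{t\to\infty}\|x(t)\|\le C_2/\sqrt{\kP}$.
\end{corollary}

\noindent Both statements are proved in Appendix~\ref{app:track}. Our main result is that in regulation $\beta_*$ is the largest safe schedule.

\begin{theorem}[Exact constraint]\label{th:exact}
Consider regulation with $n\ge2$ and $\kP,\kI>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every $M\in\mathcal M_n$, every trajectory satisfies $x(t)\to0$.
\item[(b)] $\beta(r)\le\beta_*(r)$ for all $r\ge0$, with $\beta_*$ given by (\ref{eq:circle}).
\end{enumerate}
Under (b) we also have $\|x(t)\|\le X_0$, so the origin is globally asymptotically stable. If $\beta(r_0)>\beta_*(r_0)$ at a single radius $r_0>0$, then some smooth $M\in\mathcal M_n$ has a periodic trajectory with $\|e\|\equiv r_0$.
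\end{theorem}

The decay (\ref{eq:asym}) is also forced for moving references, and for an agent that can only rescale the base action.

\begin{theorem}[Large errors]\label{th:large}
Let $n\ge2$ and $g=0$, and assume (\ref{eq:gains}).
\begin{enumerate}
\item[(i)] Let $\alpha_0>0$ and $\vartheta>1$. There are a smooth $M\in\mathcal M_n$ and a sequence of admissible references, each with a periodic solution of (\ref{eq:plant}) under $u=-s+v$, such that $\|e\|\equiv r_j\to\infty$ and
\[
\|v\|\le\vartheta\beta_*(r_j)\|s\|,\qquad \|v\|^2\sim k^2\kI r_j/c .
\]
\item[(ii)] In regulation there is a smooth $M\in\mathcal M_n$, depending on the gains, with a sequence of periodic solutions of (\ref{eq:plant}) such that $\min_t\|e(t)\|\to\infty$ and
\[
u=-(1+\Delta(t))s,\qquad \Delta(t)\in\mathbb R,\qquad |\Delta(t)|\le4\beta_*(\|e(t)\|).
\]
In particular, for any positive gains and any constant $\beta_r>0$, relative CRRL has no global ultimate bound on some system in $\mathcal M_n$.
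\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:exact} proves Theorems~\ref{th:exact} and~\ref{th:large}. The restriction $n\ge2$ is essential, since single-axis mechanisms such as a slider-crank need no scheduling when they are sufficiently damped.

\begin{theorem}[One degree of freedom]\label{th:one}
Let $n=1$ and $\beta\le\beta_r<1$, and suppose that
\[
(1-\beta_r)\kP-c\omega_0>\sqrt{2(1+\beta_r)m\kI}>0 .
\]
There are $K,\gamma>0$ such that $\|x(t)\|\le K\big(\exp(-\gamma t)\|x(0)\|+D\big)$ for every $M\in\mathcal M_1$, every admissible reference and every trajectory.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:one}.

\section{Results and Discussion}

\subsection{Comparison with the original guarantees}

\subsubsection{Absolute CRRL}
Setting $\beta=0$ in Theorem~\ref{th:track} gives a bound for every $\beta_a$, every $\kI>0$ and every initial state, as soon as $\kP>c\omega_0$. This replaces the three conditions of \cite[Theorem~1]{crrl}, and it is an explicit estimate of the ISS type studied in \cite{angeli,nunes}. By Theorem~\ref{th:large}(i), for $n\ge2$ a tube of width $\beta_a$ can sustain errors asymptotic to $c\beta_a^2/(k^2\kI)$ along a sequence $\beta_a\to\infty$. The quadratic growth of $\delta$ in $D$ is therefore unavoidable.

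\subsubsection{Relative CRRL}
Corollary~\ref{cor:const} raises the admissible range from $\beta_r<1/2$ to $\beta_r<1$. No larger range is possible, because at $\beta_r=1$ the agent can switch the base controller off.

Our conditions tie $\beta_r$ to the damping even for constant inertia. Such a link is necessary, and it is missing from \cite[Theorem~2]{crrl} as stated in the arXiv version. For $n=1$, constant $M$, $g=0$ and $q_r=0$, that theorem admits all positive gains and any $\beta_r\in(0,1/2)$ once its free parameter is large, and it asserts convergence. Take $\pi=-\operatorname{sgn}(e\dot e)$. For $\kP=0$, an energy balance shows that each half oscillation multiplies the amplitude by $\sqrt{(1+\beta_r)/(1-\beta_r)}>1$. The multiplier is independent of the amplitude and continuous in $\kP$, so the error also diverges for small $\kP>0$.

\subsubsection{Accuracy}
Our ultimate bound vanishes as the gains grow. Fix $\vartheta$, $D$ and the ratio $\kI/\kP^2$, and take $h=1/\kP$. As $\kP\to\infty$, $\tau(0)$ has a limit in $(0,1)$, so $\sigma_0$ is of order $\kP$ and $\alpha_1$ is of order $\kP^2$. Hence $\delta=O(1/\kI)$. This order is optimal, as a constant load $g_0$ already causes an offset $g_0/\kI$.

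\subsection{Choosing the constraint}

Equation (\ref{eq:circle}) is the classical circle-criterion margin of a PD-controlled point mass, evaluated at the mass $m+cr$. Theorem~\ref{th:exact} thus says that the worst effect of the Coriolis and centrifugal forces is that of an added mass $cr$. In terms of the effective damping ratio $\zeta=\kP/\big(2\sqrt{\kI(m+cr)}\big)$,
\[
\beta_*=\bigg(1-\frac{4}{\big(1+\sqrt{1+8\zeta^2}\big)^2}\bigg)^{1/2}\qquad(\omega_0=0).
\]
Table~\ref{tab} lists some values. A designer who wants a nominal fraction $\beta_r$ can use $\beta(r)=\min\{\beta_r,\vartheta\beta_*(r)\}$. This agrees with relative CRRL wherever $\beta_r\le\vartheta\beta_*(r)$ and has the global guarantee of Theorem~\ref{th:track}. Evaluating it requires only $m$, $c$, $\omega_0$, the gains and the measured error.

\begin{table}[ht]
\centering
\caption{Largest safe relative constraint in regulation, rounded down.}\label{tab}
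\begin{tabular}{l|ccccc}
\hline
$\zeta$ & 0.1 & 0.25 & 0.5 & 1 & 2\\
\hline
$\beta_*$ & 0.195 & 0.437 & 0.681 & 0.866 & 0.955\\
\hline
\end{tabular}
\end{table}

\subsection{Scope of the optimality statements}

Necessity refers to the whole class $\mathcal M_n$. The inertias in our counterexamples are not periodic, and a particular machine may tolerate more. Exactness at every radius is proved for regulation with the tube (\ref{eq:tube}). For moving references we prove optimality only as $r\to\infty$, using references whose amplitude grows along the sequence. For scalar multipliers a factor four remains at large errors. The numerical constants in (\ref{eq:bound}) have not been optimised.

\section{Conclusions and Future Work}

We found the largest error-dependent relative tube that preserves global PD regulation for all systems in $\mathcal M_n$, $n\ge2$. Its relative width decays like the inverse square root of the error. The same Lyapunov function gives a global tracking bound under the gain condition $\kP>c\omega_0$, and a regional bound for every constant fraction below one. Open questions include the exact schedule for scalar or joint-wise multipliers, matrix gains, and the effects of sampling and actuator saturation. How scheduling affects learning speed remains to be tested experimentally.

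\appendices

\section{A Lyapunov function for scheduled constraints}

Put $\lambda=\kI/\kP$ and define the following functions of $r$:
\[
\mu=m+cr,\qquad \sigma=\frac{\kI\tau}{k},\qquad
\kappa=\kI+\nu\sigma-\frac{\kI\kP}{k}\beta_*^2,\qquad
U(r)=\int_0^r\kappa(\rho)\rho\,d\rho .
\]

\begin{lemma}\label{lem:scalar}
The functions $\tau$ and $\beta_*$ are well defined and smooth, (\ref{eq:asym}) holds, and:
\begin{enumerate}
\item[(a)] $\tau$ and $\sigma$ are nonincreasing, while $\mu\sigma$ and $r\sigma$ are nondecreasing;
\item[(b)] $\tau\le\beta_*^2<1$, $\ \sigma\le\lambda\sqrt\tau$, $\ 2\mu\sigma\le k$ and $\kP\beta_*\le k$;
\item[(c)] $m\sigma^2r^2\le\lambda m\sigma_0r^2\le U\le\kI(1-\tau)^2r^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write (\ref{eq:tau}) as $2\kI\mu\tau=F(\tau)$ with $F(\tau)=k^2-\kP^2\tau(2-\tau)-4\nu k\sqrt\tau$. We have $F(0)>0\ge F(1)$ and $F'<0$ on $(0,1)$. So there is a unique root in $(0,1)$, and it is smooth and decreasing in $r$. Then $\mu\tau=F(\tau)/(2\kI)$ increases, and so does $r\tau=(r/\mu)\mu\tau$. This proves (a).

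Dividing (\ref{eq:tau}) by $k^2$ and using $\kP\ge k$ gives $4\nu\sqrt\tau/k\le(1-\tau)^2$. With (\ref{eq:beta}) this yields
\begin{equation}\label{eq:b2}
\beta_*^2\ge\tau(1+\tau-\tau^2)\ge\tau,\qquad (1-\tau)^2\le1-\beta_*^2\le2(1-\tau)^2 .
\end{equation}
Since $\beta_*^2\le\tau(2-\tau)$, equation (\ref{eq:tau}) also gives
\begin{equation}\label{eq:key}
2k\mu\sigma+\kP^2\beta_*^2+4\nu k\sqrt\tau\le k^2 .
\end{equation}
Hence $2\mu\sigma\le k$ and $\kP\sqrt\tau\le\kP\beta_*\le k$, so $\sigma/\lambda=\kP\tau/k\le\sqrt\tau$. This proves (b).

By (\ref{eq:b2}) and (\ref{eq:key}) respectively,
\[
\frac{\kappa}{\kI}=1-\beta_*^2-\frac\nu k(\beta_*^2-\tau)\le2(1-\tau)^2,\qquad
\kappa\ge\kI-\lambda(k-2\mu\sigma)\ge2\lambda\mu\sigma\ge2\lambda m\sigma_0 .
\]
Integrate these bounds, using that $1-\tau$ is nondecreasing. Together with $\sigma\le\sigma_0\le\lambda$, this gives (c).

Finally, $\tau\le k^2/(2\kI\mu)\to0$ as $r\to\infty$. Thus $2\kI\mu\tau\to k^2$ and $\beta_*^2\sim2\tau$, which is (\ref{eq:asym}).
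\end{proof}

Write $y=\dot e$, $\phi=\sigma(r)e$ and $w=y+\phi$, and define
\begin{align}
V&=\tfrac12y^\top My+\phi^\top My+U(r),\\
Q&=\frac k2\|w\|^2+\frac{\beta_*^2}{2k}\|s\|^2,\\
S&=\|y\|\big(m\|y\|-\|My\|\big)+\big(cr\|y\|^2-\tfrac12y^\top M'_ey\big).
\end{align}
Both summands of $S$ are nonnegative for $M\in\mathcal M_n$.

\begin{lemma}\label{lem:size}
We have $\alpha_1\|x\|^2\le V\le\alpha_2\|x\|^2$ and $\sigma V\le17Q$.
\end{lemma}

\begin{proof}
Let $T=\frac12y^\top My$. By Lemma~\ref{lem:scalar}(c), $\phi^\top M\phi\le U$, so $|\phi^\top My|\le\sqrt{2TU}\le(T+U)/\sqrt2$. Therefore $\frac14(T+U)\le V\le2(T+U)$, and Lemma~\ref{lem:scalar}(c) gives the first claim.

Next,
\[
V=\tfrac12w^\top Mw-\tfrac12\phi^\top M\phi+U\le\tfrac m2\|w\|^2+U,
\]
and $\sigma m\|w\|^2/2\le Q/2$ because $2m\sigma\le k$. Moreover, $s-\kP w=\kI(1-\sigma/\lambda)e$, where $1-\sigma/\lambda\ge1-\sqrt\tau\ge(1-\tau)/2$. By Lemma~\ref{lem:scalar}(b),
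\[
\tfrac12\sqrt\tau(1-\tau)\kI r\le\beta_*\|s-\kP w\|\le\beta_*\|s\|+k\|w\|\le2\sqrt{kQ}.
\]
Thus $\sigma U\le\tau(1-\tau)^2\kI^2r^2/k\le16Q$.
\end{proof}

\begin{lemma}\label{lem:diss}
Along every trajectory, almost everywhere,
\begin{equation}\label{eq:diss}
\dot V\le-Q-\sigma S+\|w\|\big(\beta(r)\|s\|+D\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $d=-g-M\ddot q_r-B(q,\dot q_r)\dot q_r$, so that $\|d\|\le D-\beta_a$. Substituting $\dot q=y+\dot q_r$ in (\ref{eq:plant}) gives, for every vector $\xi$,
\begin{equation}\label{eq:mom}
\xi^\top\frac{d}{dt}(My)=\xi^\top(u+d)+\tfrac12y^\top M'_\xi y+y^\top M'_\xi\dot q_r-\xi^\top M'_y\dot q_r .
\end{equation}
Take $\xi=y$ and use $\dot T=y^\top\frac d{dt}(My)-\frac12y^\top M'_{y+\dot q_r}y$. This yields
\[
\dot T=y^\top(u+d)-\tfrac12y^\top M'_{\dot q_r}y\le y^\top(u+d)+\nu\|y\|^2 .
\]
The map $e\mapsto\phi$ is $C^1$. Its Jacobian is symmetric, with eigenvalue $(r\sigma)'$ along $e$ and $\sigma$ on the orthogonal complement. By Lemma~\ref{lem:scalar}(a), $0\le(r\sigma)'\le\sigma$, so $\|\dot\phi\|\le\sigma\|y\|$. Taking $\xi=\phi$ in (\ref{eq:mom}) gives
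\begin{align*}
\frac d{dt}(\phi^\top My)&\le\phi^\top(u+d)+\sigma\|y\|\|My\|+\tfrac\sigma2y^\top M'_ey+4\nu\sigma r\|y\|\\
&=\phi^\top(u+d)+\sigma\mu\|y\|^2-\sigma S+4\nu\sigma r\|y\| .
\end{align*}
Add these two estimates and $\dot U=\kappa e^\top y$, insert $u=-s+v$, and expand $Q-w^\top s$. The result is
\begin{equation}\label{eq:quad}
\dot V+Q+\sigma S-w^\top(v+d)\le-A\|y\|^2-Er^2+G\,e^\top y+4\nu\sigma r\|y\| ,
\end{equation}
where
\begin{align*}
G&=\kappa-\kI-\kP\sigma+k\sigma+\frac{\kI\kP}{k}\beta_*^2=0,\\
A&=\frac{k^2-2k\mu\sigma-\kP^2\beta_*^2}{2k}\ge2\nu\sqrt\tau,\\
E&=\frac{\kI^2}{2k}\big(2\tau-\tau^2-\beta_*^2\big)=\frac{2\nu\sigma^2}{\sqrt\tau}.
\end{align*}
These three evaluations use the definition of $\kappa$, (\ref{eq:key}) and (\ref{eq:beta}), in that order. By the arithmetic--geometric mean inequality, $A\|y\|^2+Er^2\ge4\nu\sigma r\|y\|$. So the right side of (\ref{eq:quad}) is nonpositive, and (\ref{eq:tube}) gives (\ref{eq:diss}).
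\end{proof}

\section{Proof of Theorem \ref{th:track} and Corollary \ref{cor:const}}\label{app:track}

\begin{proof}[Proof of Theorem \ref{th:track}]
We have $\beta_*\|w\|\|s\|\le Q$ and $D\|w\|\le\frac{1-\vartheta}2Q+\frac{D^2}{(1-\vartheta)k}$. Lemmas~\ref{lem:size} and~\ref{lem:diss} then give
\[
\dot V\le-\frac{1-\vartheta}{34}\,\sigma(r)V+\frac{D^2}{(1-\vartheta)k}.
\]
Let $Y=\sqrt{V/\alpha_1}$, so that $r\le\|x\|\le Y$ and $Y(0)\le X_0$. By Lemma~\ref{lem:scalar}(a), $\sigma(r)\ge\sigma_0/(1+cY/m)$. Since $34\le81/2$,
\[
\frac d{dt}Y^2\le-4\alpha_3\Big(\frac{Y^2}{1+cY/m}-\frac{\delta_0^2}2\Big).
\]
If $Y>\delta$, then $Y^2\ge\delta_0Y+c\delta_0^2Y/m\ge\delta_0^2(1+cY/m)$. Hence
\[
\dot Y\le-\frac{\alpha_3Y}{1+cY/m}\qquad\text{almost everywhere on }\{Y>\delta\}.
\]
So if $Y(t)>\delta$, then $Y$ exceeds $\delta$ and decreases on all of $[0,t]$. On that interval $Y\le X_0$, and integration gives (\ref{eq:bound}).

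If $\beta\le\vartheta\beta_*$ only on $[0,R]$, the argument is valid up to the first time at which $r=R$. There is no such time, because until then $r\le\max\{X_0,\delta\}<R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
By (\ref{eq:tau}),
\[
(1-\tau)^2=\frac{\kP^2-k^2+4\nu k\sqrt\tau+2\kI\mu\tau}{\kP^2}\le\frac{6\nu+2\lambda(m+cr)}{\kP}.
\]
Fix $\vartheta\in(\beta_r,1)$ and $\varepsilon>0$ with $1-\sqrt{2\lambda c\varepsilon}>(\beta_r/\vartheta)^2$, and let $R=\varepsilon\kP$. For large $\kP$ we get $\beta_*^2\ge\tau\ge(\beta_r/\vartheta)^2$ on $[0,R]$. As $\kP\to\infty$ we have $\sigma_0\to\lambda$, so $\alpha_1$ has a positive limit, while $\alpha_2=O(\kP)$. Hence $\delta=O(\kP^{-1/2})$ and $X_0=O(\kP^{1/2})\|x(0)\|$. For small $C_1$ and large $\kP$ both are below $R$, and Theorem~\ref{th:track} applies.
\end{proof}

\section{Proof of Theorems \ref{th:exact} and \ref{th:large}}\label{app:exact}

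The counterexamples move on circles in the $(q_1,q_2)$-plane, with all other coordinates zero. Write $\mathbf n=(\cos\theta,\sin\theta)$ and $\mathbf t=(-\sin\theta,\cos\theta)$. The next lemma adapts the radially symmetric example of \cite{zzg} to off-centre circles and angle-dependent slopes.

\begin{lemma}\label{lem:circ}
Let $\bar m\in(m_0,m)$. Take finitely or countably many circles $p_j+\varrho_j\mathbf n(\theta)$ at mutual distance at least one. For each, let $f_j$ be a smooth $2\pi$-periodic function with either $f_j\equiv c$ or $\max|f_j|<c$. Then there is a smooth $M\in\mathcal M_n$ for which every motion $q=p_j+\varrho_j\mathbf n(\theta(t))$ solves (\ref{eq:plant}) with $g=0$ and
\begin{equation}\label{eq:force}
u=\bar m\varrho_j\ddot\theta\,\mathbf t-\big(\bar m+\varrho_jf_j(\theta)\big)\varrho_j\dot\theta^2\,\mathbf n .
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi'|\le1$. In polar coordinates $(\rho,\theta)$ about $p_j$, set
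\[
\psi=\bar m+2\eta_jf_j(\theta)\,\chi\big((\rho-\varrho_j)/\eta_j\big)\qquad\text{for }|\rho-\varrho_j|<\eta_j,
\]
and set $\psi=\bar m$ outside these annuli. The radial component of $\nabla\psi$ is at most $2\max|f_j|$ in modulus. The angular component is $O(\eta_j)$, and it vanishes when $f_j$ is constant. For small enough $\eta_j$ the annuli are therefore disjoint, $m_0\le\psi\le m$ and $\|\nabla\psi\|\le2c$. Hence $M=\psi(q_1,q_2)I$ lies in $\mathcal M_n$.

For this inertia (\ref{eq:plant}) reads $\frac d{dt}(\psi\dot q)-\frac12\|\dot q\|^2\nabla\psi=u$. On the $j$th circle $\psi=\bar m$ and $\nabla\psi=2f_j\mathbf n$, which gives (\ref{eq:force}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Here $\nu=D=0$ and $k=\kP$. After a translation we may take $q_r=0$.

\emph{Sufficiency.} Under (b), Lemma~\ref{lem:diss} gives
\[
\dot V\le-W,\qquad W:=\frac1{2k}\big(k\|w\|-\beta_*\|s\|\big)^2+\sigma S .
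\]
Both $V$ and $W$ are continuous functions of $(e,y)$. We check that $W>0$ away from the origin.
\begin{itemize}
\item If $e=0$ and $y\ne0$, then $k\|w\|-\beta_*\|s\|=(1-\beta_*)\kP\|y\|>0$.
\item If $y=0$ and $e\ne0$, then $k\|w\|-\beta_*\|s\|=(\tau-\beta_*)\kI r<0$, since $\beta_*\ge\sqrt\tau>\tau$.
\item Let $e\ne0$ and $y\ne0$, and suppose $S=0$. Then $\|My\|=m\|y\|$, which forces $My=my$. The function $\tilde q\mapsto y^\top M(\tilde q)y$ thus has a maximum at $q$, so $y^\top M'_ey=0$. But then $S=cr\|y\|^2>0$, a contradiction.
\end{itemize}
So $V$ is nonincreasing along trajectories, and $\|x(t)\|\le X_0$. If $V$ had a positive limit, the trajectory would stay in a compact set that avoids the origin. There $W$ has a positive minimum, which would force $V\to-\infty$. Hence $x(t)\to0$.

\emph{Necessity.} If (b) fails, then by continuity $\beta(r_0)>\beta_*(r_0)$ for some $r_0>0$. Apply Lemma~\ref{lem:circ} to the circle of radius $r_0$ about the origin, with $f\equiv c$. Let $\mu$ and $\tau$ be evaluated at $r_0$, and put $\bar\mu=\bar m+cr_0$. Rotation at a constant rate $\omega$ requires $u=-\bar\mu\omega^2e$. Since $e\perp\dot e$, the residual $v=u+s$ satisfies
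\[
\frac{\|v\|^2}{\|s\|^2}=\frac{(\kI-\bar\mu\omega^2)^2+\kP^2\omega^2}{\kI^2+\kP^2\omega^2}.
\]
Choose $\omega^2=(1-\tau)\kI/\mu$. By (\ref{eq:tau}), $\kP^2\omega^2=2\tau\kI^2/(1-\tau)$. As $\bar m\uparrow m$, the ratio therefore tends to
\[
\frac{\tau^2(1-\tau)+2\tau}{1+\tau}=\tau(2-\tau)=\beta_*(r_0)^2 .
\]
For $\bar m$ close to $m$, the rotation thus satisfies (\ref{eq:tube}). It is a periodic trajectory with $\|e\|\equiv r_0$, so (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:large}]
Fix $\bar m\in(m_0,m)$.

\emph{Part (i).} Apply Lemma~\ref{lem:circ} to the circles of radii $R=1,2,\dots$ about the origin, with $f\equiv c$. Identify the plane with $\mathbb C$ and set
\[
q=R\exp(i\omega t),\qquad q_r=\frac{i\omega_0}{\omega}\exp(i\omega t),\qquad
\omega^2=\frac{\kI R+\kP\omega_0}{R(\bar m+cR)} .
\]
As $R\to\infty$ we have $\omega^2R\to\kI/c$. Since $\|\dot q_r\|=\omega_0$ and $\|\ddot q_r\|=\omega_0\omega\to0$, the reference is admissible for large $R$. By (\ref{eq:force}) and the definition of $s$,
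\[
u=-(\kI R+\kP\omega_0)\exp(i\omega t),\qquad
s=\Big(\kI R+\kP\omega_0+i\Big(\kP\omega R-\frac{\kI\omega_0}\omega\Big)\Big)\exp(i\omega t).
\]
Consequently
\[
\|v\|=\|u+s\|=\omega R\,\Big|\kP-\frac{\kI\omega_0}{\omega^2R}\Big|\sim k\sqrt{\kI R/c}.
\]
Also $\|s\|\sim\kI R$ and $r=(R^2+\omega_0^2/\omega^2)^{1/2}\sim R$. By (\ref{eq:asym}), $\|v\|/(\beta_*(r)\|s\|)\to1$. Discarding finitely many circles proves (i).

\emph{Part (ii).} Take $q_r=0$. Consider the circle with centre $(R,0)$ and radius $\varrho=3\bar m/(2c)$, and put $\varepsilon=\kP/\sqrt{c\kI R}$. We look for a motion with $\dot\theta>0$ and
\[
u=-(1+b\sin\theta)s,\qquad \varrho^2\dot\theta^2=\frac{\kI R}{c}\,z(\theta),
\]
where $b$ is a constant and $z$ is positive and $2\pi$-periodic. On the circle, $s^\top\mathbf t=\kP\varrho\dot\theta-\kI R\sin\theta$ and $s^\top\mathbf n=\kI(R\cos\theta+\varrho)$. The two components of (\ref{eq:force}) thus become
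\begin{align}
\frac{dz}{d\theta}&=3(1+b\sin\theta)\big(\sin\theta-\varepsilon\sqrt z\big),\label{eq:tan}\\
\frac{f(\theta)}c&=\frac{(1+b\sin\theta)(\cos\theta+\varrho/R)}{z(\theta)}-\frac23 .\label{eq:nor}
\end{align}

We first find a periodic solution of (\ref{eq:tan}) with $z(0)=1$. For $b=\varepsilon=0$ the solution is $z_0=4-3\cos\theta\ge1$. Put $b=\ell\varepsilon$ with $\ell\in[0,4]$. By smooth dependence on parameters, for small $\varepsilon$ the solution exists on $[0,2\pi]$ and equals $z_0+O(\varepsilon)$, uniformly in $\ell$ and $\theta$. Integrating (\ref{eq:tan}) gives
\[
z(2\pi)-1=3\pi\varepsilon(\ell-\ell_0)+O(\varepsilon^2),\qquad
\ell_0=\frac1\pi\int_0^{2\pi}\sqrt{z_0}\,d\theta .
\]
The function $z_0$ is nonconstant with mean $4$, so $0<\ell_0<4$ by Jensen's inequality. Fix $\ell_1\in(\ell_0,4)$. For large $R$, the intermediate value theorem gives $\ell\in(0,\ell_1)$ with $z(2\pi)=1$. This $z$ extends to a smooth, positive, periodic solution.

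Now define $f$ by (\ref{eq:nor}). As $R\to\infty$, $f/c$ converges uniformly to
\[
\frac{\cos\theta}{4-3\cos\theta}-\frac23\in\Big[-\frac{17}{21},\frac13\Big],
\]
so $\max|f|<c$ for large $R$. Lemma~\ref{lem:circ}, applied to the circles with $R=j(2\varrho+1)$ for all large $j$, yields a single inertia that carries all these periodic motions.

On each of them $\|e\|=R+O(1)$, so $\beta_*(\|e\|)=(1+o(1))\varepsilon$ by (\ref{eq:asym}). With $\Delta=b\sin\theta$ we get $|\Delta|\le\ell_1\varepsilon\le4\beta_*(\|e\|)$ for large $j$. Finally $\varepsilon\to0$, so any constant $\beta_r>0$ admits all but finitely many of these motions.
\end{proof}

\section{Proof of Theorem \ref{th:one}}\label{app:one}

\begin{proof}
Write $v=-\Delta s+v_a$ with measurable $|\Delta|\le\beta_r$ and $|v_a|\le\beta_a$. As in \cite{zzg}, the variable $p=\sqrt M\,\dot e$ removes the term that is quadratic in the velocity. Indeed, (\ref{eq:mom}) gives
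\[
\sqrt M\,\dot p=u+d-\tfrac12M'_{\dot q_r}\dot e .
\]
Introduce the time $\varsigma=\int_0^tM^{-1/2}dt$, and let primes on $e$, $p$, $z$ and $L$ below denote derivatives in $\varsigma$. Then $e'=p$ and $p'=-Pp-Ne+\tilde d$, where
\[
P=\frac{(1+\Delta)\kP+\frac12M'_{\dot q_r}}{\sqrt M},\qquad N=(1+\Delta)\kI,\qquad |\tilde d|=|d+v_a|\le D .
\]
Let $a=((1-\beta_r)\kP-\nu)/(2\sqrt m)$. Then $2a\le P\le(2\kP+\nu)/\sqrt{m_0}$, and by hypothesis
\[
0<(1-\beta_r)\kI\le N\le(1+\beta_r)\kI<2a^2 .
\]
Hence $H=1-N/(a(P-a))$ satisfies $|H|\le H_0$ for a constant $H_0<1$. With $z=e+p/a$,
\[
e'=a(z-e),\qquad z'=-(P-a)(z-He)+\tilde d/a .
\]
Choose $H_1\in(H_0,1)$ and let $L=\max\{H_1|e|,|z|\}$, which is locally absolutely continuous. Almost everywhere on the set where $L=H_1|e|$, we have $L'\le-a(1-H_1)L$. Almost everywhere on the set where $L=|z|$, we have $L'\le-a(1-H_0/H_1)L+D/a$, because $P-a\ge a$. So $L'\le-\gamma_0L+D/a$ for a constant $\gamma_0>0$. Since $L$ is uniformly equivalent to $\|x\|$ and $\varsigma\ge t/\sqrt m$, the claim follows.
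\end{proof}

\end{document}
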